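\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{nota}{Notation}
\newtheorem{remark}{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\be}{\mathbf{e}}

\title{On the Effect of Memory in a Linear PDE:\\ a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When only a few Fourier modes of a time-dependent PDE are observed, their evolution acquires a memory term. Buitrago Ruiz, Marwah, Gu and Risteski gave a linear PDE with coupling strength $B$ in which discarding this term causes a relative error $\gtrsim Bt$ and an absolute error $\gtrsim Bt\exp(\sqrt2Bt)$. We give a short proof of their theorem. The error is a sum over walks on the Fourier modes, and one family of walks already contributes $\gtrsim\exp(\sqrt3Bt)$. The original statement needs an interpretation, because the PDE is a backward heat equation whose memory term diverges. We therefore cut off the frequencies. Under the original hypotheses, we prove both bounds at every $t>0$ for all large cutoffs. For nonnegative initial coefficients and $t\geq1/B$, they hold for every cutoff. With a fixed cutoff they are false as $t\to0$.
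\end{abstract}

\section{Introduction}
Models of time-dependent partial differential equations (PDEs) often track only the low frequencies of the solution. The remaining frequencies still act on the tracked ones, and Mori-Zwanzig theory \citep{zwanzig,mori} expresses this action through a \emph{memory term}. A basic question is how much is lost when that term is dropped.

\citet[Theorem 1]{bmgr} address this question for the operator $\cL=-\Delta+2B\cos x$, observed at frequencies $0$ and $1$. They compare the memoryless solution $u_1$ with the memory-augmented solution $u_2$. For large $B$, and an initial condition whose nonconstant cosine coefficients are positive, their theorem states that for all $t>0$
\begin{equation}\label{eq:original}
\|u_1(t)-u_2(t)\|_{L^2}\gtrsim Bt\,\|u_1(t)\|_{L^2},
\qquad
\|u_1(t)-u_2(t)\|_{L^2}\gtrsim Bt\exp(\sqrt2Bt).
\end{equation}

In this work, we derive these bounds from a count of \emph{round trips}. In two steps, $\cL$ can carry frequency $1$ down to $0$ and back, with weight $2B^2$, or up to $2$ and back, with weight $B^2$. The memoryless equation sees only the first trip, while the equation with memory sees both. This raises the growth rate from about $\sqrt2B$ to at least $\sqrt3B$, which leaves ample room for a factor $Bt$. The paper makes three contributions:
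\begin{itemize}[leftmargin=*]
\item We prove the theorem from the power series of the exponential, \emph{without estimating the memory integral}. The proof gives explicit constants and an exponentially stronger bound.
\item We make precise \emph{in what sense} the bounds hold for all $t>0$. The memory term is undefined until the frequencies are cut off, and the cutoff has to grow as $t\to0$.
\item We show that the same count applies, with no cutoff and for $t\geq1/B$, to the \emph{well-posed} PDE obtained by reversing the sign of the Laplacian.
\end{itemize}

\section{Related Work}
The only earlier proof of Equation~\ref{eq:original} that we know is that of \citet{bmgr}. It shows by contradiction that the coefficients stay nonnegative, and derives a system of differential inequalities for the unobserved dynamics. It then uses two lemmas on explicit $2\times2$ and $3\times3$ matrix exponentials to bound the memory integral, and integrates a further differential inequality. The example and the idea of exploiting nonnegativity are theirs. We use none of their estimates. In later work on neural operators, \citet{hur} bound the gain from memory from above as the resolution grows.

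Both of our tools are classical. The first is the exactness of the Mori-Zwanzig equation, which for linear systems amounts to variation of constants; see \citet{wang} for a recent account. The second is the expansion of powers of a tridiagonal matrix in weighted walks, or Motzkin paths \citep{flajolet,oste}. Walk counts have been used to bound matrix exponentials from above \citep{giscard}, and lattice walks appear in the Mori-Zwanzig analysis of Lotka-Volterra systems by \citet{caravelli}. Here the two tools are combined to give a lower bound.

\section{Preliminaries}
We fix the operator and then the two equations to be compared.

\subsection{Fourier Modes and the Operator}
\begin{nota}[Modes]
We work with real, even, $2\pi$-periodic functions, with the inner product and norm of $L^2(0,2\pi)$. The functions $\be_n(x)=e^{-inx}+e^{inx}$, $n\geq0$, form an orthogonal basis, and $\|\be_0\|=\sqrt2\,\|\be_1\|$. We write $[f]_n$ for the coefficient of $\be_n$ in $f$, and $\cP_N$ for the orthogonal projection onto $E_N=\operatorname{span}(\be_0,\dots,\be_N)$. We set $\cQ=I-\cP_1$.
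\end{nota}

\begin{defi}[Operator]
For $B>0$, let $\cL u=-\Delta u+B(e^{-ix}+e^{ix})u$. Multiplying out gives
\begin{equation}\label{eq:action}
\cL\be_0=2B\be_1,\qquad \cL\be_n=n^2\be_n+B(\be_{n-1}+\be_{n+1})\quad(n\geq1).
\end{equation}
\end{defi}

\subsection{Memoryless and Memory-Augmented Equations}
Let $u(0)=\sum_{n\geq0}a_n\be_n$, with observed part $v=\cP_1u(0)=a_0\be_0+a_1\be_1$. The two equations, for functions with values in $E_1$, are
\begin{align}
\partial_tu_1&=\cP_1\cL u_1, & u_1(0)&=v,\label{eq:nomem}\\
\partial_tu_2&=\cP_1\cL u_2+\cP_1\cL\int_0^te^{(t-s)\cQ\cL}\cQ\cL u_2(s)\,ds, & u_2(0)&=v.\label{eq:mem}
\end{align}
The term $-\Delta$ makes $e^{t\cQ\cL}$ a backward heat flow, and the integrand in Equation~\ref{eq:mem} does not exist in $L^2$ (Appendix~\ref{app:cutoff}). We give the equation a meaning through its Galerkin approximations.

\begin{defi}[Cutoff]
Let $\cL_N$ be the self-adjoint operator $\cP_N\cL$ on $E_N$. For $N\geq2$, the equations \emph{with cutoff $N$} are Equations~\ref{eq:nomem} and~\ref{eq:mem} with $\cL_N$ in place of $\cL$. The memoryless solution $u_1(t)=e^{t\cL_1}v$ does not depend on $N$.
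\end{defi}

\section{The Effect of Memory: a Count of Round Trips}
In this section, we read Equation~\ref{eq:action} as a rule for moving between frequencies, and state the theorem.

\begin{defi}[Walks]
A \emph{walk} on $\{0,1,2,\dots\}$ is a finite sequence of steps $n\to n\pm1$ and loops $n\to n$. The step $0\to1$ has weight $2B$, every other step has weight $B$, and a loop at $n$ has weight $n^2$. The length $|\gamma|$ of a walk $\gamma$ is its number of steps and loops, and its weight $w(\gamma)\geq0$ is the product of their weights.
\end{defi}

These weights are the matrix entries of $\cL$. Writing out the matrix products in the exponential series therefore gives:
\begin{prop}\label{p:walks}
For $0\leq i,j\leq N$, we have $[e^{t\cL_N}\be_i]_j=\sum_\gamma w(\gamma)\,t^{|\gamma|}/|\gamma|!$, where $\gamma$ ranges over the walks from $i$ to $j$ that stay in $\{0,\dots,N\}$.
\end{prop}

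We will see that $u_2-u_1$ collects exactly the walks that leave $\{0,1\}$ and come back. Keeping only some of them yields the theorem, which is proved in Appendix~\ref{app:proof}.

\begin{theorem}[Effect of memory]\label{t:main}
Let $B\geq12$, $a_0\in\mathbb{R}$ and $a_1>0$, and let $u_1,u_2$ solve Equations~\ref{eq:nomem} and~\ref{eq:mem} with cutoff $N$. For every $t>0$ there is $N_0=N_0(t,B,v)$ such that, for all $N\geq N_0$,
\begin{equation}\label{eq:main}
\|u_1(t)-u_2(t)\|\geq\tfrac1{26}\exp(\sqrt3Bt)\,\|v\|,
\end{equation}
and consequently
\begin{align}
\|u_1(t)-u_2(t)\|&\geq\tfrac1{130}\,Bt\,\|u_1(t)\|,\label{eq:rel}\\
\|u_1(t)-u_2(t)\|&\geq\tfrac1{130}\,Bt\exp(\sqrt2Bt)\,\|v\|.\label{eq:abs}
\end{align}
If $a_0\geq0$ and $Bt\geq1$, then one can take $N_0=2$, so the bounds hold for every cutoff.
\end{theorem}

\begin{remark}
Equations~\ref{eq:rel} and~\ref{eq:abs} are the two bounds in Equation~\ref{eq:original}; the factor $\|v\|$ is forced by linearity. \citet{bmgr} assume $a_n>0$ for all $n>0$, and their proof also uses $a_0\geq0$. Theorem~\ref{t:main} needs only $a_1>0$. In the limit $N\to\infty$ it thus covers every initial condition and every time in the original statement.
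\end{remark}

\begin{remark}\label{r:small}
The dependence of $N_0$ on $t$ cannot be removed. For fixed $N$, Equation~\ref{eq:exact} below gives
\[
u_2(t)-u_1(t)=\tfrac12t^2\,\cP_1\cL\cQ\cL v+O(t^3)=\tfrac12a_1(Bt)^2\be_1+O(t^3),
\]
so a lower bound linear in $t$ fails as $t\to0$. (Correspondingly, the entrywise lower bounds in Lemmas 1 and 2 of \citet{bmgr} fail when the exponentials are close to the identity.) At such small times, the theorem holds only because $u_2(t)$ diverges as $N\to\infty$. When $a_0\geq0$, Equation~\ref{eq:key} gives a bound for all $t>0$ and all $N\geq2$ at once, and it has the exact leading term above.
\end{remark}

\begin{remark}
The exponential separation is not caused by this divergence: it is already present at $N=2$. It also holds for the well-posed operator $\Delta+2B\cos x$ (Appendix~\ref{app:heat}).
\end{remark}

\section{Conclusion and Future Work}
In this example, memory restores the walks that pass through unobserved frequencies, and the round trips to frequency $2$ suffice to change the exponential growth rate. The count relies on the weights being nonnegative. It would be interesting to find comparable lower bounds for advective or nonlinear PDEs, where different walks can cancel.

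\appendix

\section{Bounding the Effect of Memory}\label{app:proof}
Steps 1--3 treat $a_0\geq0$ and $Bt\geq1$, and Step 4 treats the remaining cases. The later appendices are not used.

\begin{proof}[Proof of Theorem~\ref{t:main}]
\textbf{Step 1: removing the integral.} Let $z(t)$ be the integral in Equation~\ref{eq:mem}, with cutoff $N$. It lies in the range of $\cQ$, and
\[
u_2'=\cP_1\cL_N(u_2+z),\qquad z'=\cQ\cL_N(u_2+z),\qquad z(0)=0.
\]
Adding the two equations gives $u_2+z=e^{t\cL_N}v$. Hence
\begin{equation}\label{eq:exact}
u_2(t)=\cP_1e^{t\cL_N}v,\qquad\text{while}\qquad u_1(t)=e^{t\cL_1}v.
\end{equation}
Conversely, this $u_2$ solves Equation~\ref{eq:mem}, by variation of constants for $z=\cQ e^{t\cL_N}v$.

\medskip\noindent\textbf{Step 2: counting round trips.} Suppose $a_0\geq0$. By Equation~\ref{eq:exact} and Proposition~\ref{p:walks},
\begin{equation}\label{eq:diff}
[u_2(t)-u_1(t)]_1=\sum_{i\in\{0,1\}}a_i\sum_\gamma w(\gamma)\frac{t^{|\gamma|}}{|\gamma|!},
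\end{equation}
where $\gamma$ ranges over the walks from $i$ to $1$ in $\{0,\dots,N\}$ that leave $\{0,1\}$. All terms are nonnegative, so we may discard any of them.

For $i=1$ and each $j\geq1$, keep the walks that make the trip $1\to2\to1$ and then $j-1$ more trips, each either $1\to0\to1$ or $1\to2\to1$. They have length $2j$ and total weight
\[
B^2(2B^2+B^2)^{j-1}=\tfrac13(\sqrt3B)^{2j}.
\]
For $i=0$, keep the same walks preceded by the step $0\to1$, which has weight $2B\geq\sqrt3B$. Summing over $j$, with $r=\sqrt3Bt$, we get
\begin{equation}\label{eq:key}
[u_2(t)-u_1(t)]_1\geq\frac{a_1}3(\cosh r-1)+\frac{a_0}3(\sinh r-r).
\end{equation}
If $Bt\geq1$, then $\cosh r-1\geq\sinh r-r\geq e^r/6$. Indeed, $e^{-r}(\sinh r-r)=\frac12-\frac12e^{-2r}-re^{-r}$ increases for $r\geq1$ and exceeds $0.17$ at $r=\sqrt3$. Thus $\|u_2(t)-u_1(t)\|\geq\frac1{18}e^r(a_0+a_1)\|\be_1\|$. Since $\|v\|\leq\sqrt2(a_0+a_1)\|\be_1\|$ and $18\sqrt2<26$, Equation~\ref{eq:main} holds for all $N\geq2$.

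\medskip\noindent\textbf{Step 3: comparing the rates.} In the orthonormal basis $\be_0/\|\be_0\|$, $\be_1/\|\be_1\|$, the operator $\cL_1$ has matrix $\left(\begin{smallmatrix}0&\sqrt2B\\ \sqrt2B&1\end{smallmatrix}\right)$. Its norm is at most $\sqrt2B+1\leq\frac32B$, as $B\geq12$. Also $\sqrt3-\frac32>\frac15$. So for every $v$ and every $t>0$,
\[
\|u_1(t)\|\leq e^{3Bt/2}\|v\|\qquad\text{and}\qquad e^{\sqrt3Bt}\geq\tfrac15Bt\,e^{3Bt/2}\geq\tfrac15Bt\,e^{\sqrt2Bt}.
\]
Hence Equation~\ref{eq:main} always implies Equations~\ref{eq:rel} and~\ref{eq:abs}.

\medskip\noindent\textbf{Step 4: the remaining cases.} Fix any $t>0$ and $a_0\in\mathbb{R}$. Since $u_1$ does not depend on $N$, it suffices to show that $\|u_2(t)\|\to\infty$ as $N\to\infty$. Keep the single walk that climbs from $1$ to $N$, loops there $3N+2$ times, and descends to $1$. It has length $5N$ and weight at least $N^{6N}$, so
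\begin{equation}\label{eq:blowup}
[e^{t\cL_N}\be_1]_1\geq\frac{N^{6N}t^{5N}}{(5N)!}\geq\bigl(N(t/5)^5\bigr)^N\longrightarrow\infty.
\end{equation}
If $a_0\geq0$, then $[u_2(t)]_1\geq a_1[e^{t\cL_N}\be_1]_1$, and we are done.

If $a_0<0$, put $R=4B|a_0|/a_1$, and take an orthonormal eigenbasis $\psi_k$ of $\cL_N$ with eigenvalues $\lambda_k$. For $\lambda_k>R$, the identity $\cL_N\be_0=2B\be_1$ gives $\langle v,\psi_k\rangle=(a_1+2Ba_0/\lambda_k)\langle\be_1,\psi_k\rangle$, and the factor in parentheses is at least $a_1/2$. Keeping only these $k$,
\[
\langle v,u_2(t)\rangle=\sum_ke^{t\lambda_k}\langle v,\psi_k\rangle^2\geq\frac{a_1^2}4\|\be_1\|^2\Bigl([e^{t\cL_N}\be_1]_1-e^{tR}\Bigr)\longrightarrow\infty.\qedhere
\]
\end{proof}

\section{Why a Cutoff Is Needed}\label{app:cutoff}
In Equation~\ref{eq:mem} we have $\cQ\cL u_2(s)=B[u_2(s)]_1\be_2$, which is a nonzero multiple of $\be_2$ for small $s$ when $a_1>0$. Without a cutoff, the exponential cannot be applied to this function.

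\begin{prop}
Let $B\geq1$, and let $H$ be the self-adjoint operator $\cQ\cL$ on the range of $\cQ$. For every $t>0$, the function $\be_2$ lies outside the domain of $e^{tH}$.
\end{prop}

\begin{proof}
Let $\mu$ be the spectral measure of $H$ for the unit vector $\be_2/\|\be_2\|$. It is supported in $[-2B,\infty)$. Its $m$-th moment $[H^m\be_2]_2$ is the total weight of the walks of length $m$ from $2$ to $2$ in $\{2,3,\dots\}$. The walk that climbs to $n$, loops $3n+4$ times and descends has length $5n$ and weight at least $n^{6n}$. Hence $\int e^{t|\lambda|}d\mu\geq n^{6n}t^{5n}/(5n)!$ for all $n\geq2$, and this integral is infinite as in Equation~\ref{eq:blowup}. On the support of $\mu$ we have $e^{t|\lambda|}\leq e^{2Bt}+e^{2t\lambda}$. So $\int e^{2t\lambda}d\mu=\infty$, which is the claim.
\end{proof}

\section{The Forward Heat Equation: the Same Count without a Cutoff}\label{app:heat}
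\begin{prop}
Replace $\cL$ by $\Delta+2B\cos x$ in Equations~\ref{eq:nomem} and~\ref{eq:mem}, with no cutoff. If $B\geq40$, $a_0,a_1\geq0$ and $Bt\geq1$, then
$\|u_1(t)-u_2(t)\|\geq\frac1{26}e^{(\sqrt3B-4)t}\|v\|$, and Equations~\ref{eq:rel} and~\ref{eq:abs} hold.
\end{prop}

\begin{proof}
We use the Dyson-Phillips expansion \citep{phillips}: if $A$ generates a strongly continuous semigroup and $V$ is bounded, then $A+V$ generates one too, and
\[
e^{t(A+V)}f=\sum_{m\geq0}\int_{0\leq t_1\leq\dots\leq t_m\leq t}e^{(t-t_m)A}V\cdots Ve^{(t_2-t_1)A}Ve^{t_1A}f\,dt_1\cdots dt_m,
\]
where the term $m=0$ is $e^{tA}f$. In particular, $\cL$ and $\cQ\cL$ now generate semigroups. Step 1 applies unchanged, because $\cQ\cL u_2(s)$ is a continuous scalar multiple of the smooth function $\be_2$. Thus $u_2(t)=\cP_1e^{t\cL}v$.

Apply the expansion with $A=\Delta$ and $V=2B\cos x$, and again with their compressions to $E_1$. This gives Equation~\ref{eq:diff} as a sum over walks $\gamma=(n_0,\dots,n_m)$ without loops, with $t^m/m!$ replaced by
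\[
\int_{0\leq t_1\leq\dots\leq t_m\leq t}\exp\Bigl(-\sum_{k=0}^mn_k^2(t_{k+1}-t_k)\Bigr)dt_1\cdots dt_m,\qquad t_0=0,\quad t_{m+1}=t.
\]
This factor is positive. The walks kept in Step 2 have no loops and stay in $\{0,1,2\}$, so for them it is at least $e^{-4t}t^m/m!$. Step 2 therefore loses only a factor $e^{-4t}$, which proves the first bound.

The matrix in Step 3 now has $-1$ in place of $1$. It is symmetric with eigenvalues at most $\sqrt2B$, so $\|u_1(t)\|\leq e^{\sqrt2Bt}\|v\|$. Finally, $\sqrt3B-4\geq(\sqrt2+\frac15)B$ for $B\geq40$, and Equations~\ref{eq:rel} and~\ref{eq:abs} follow.
\end{proof}

\end{document}
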